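# ENTROPY OF SPHERICAL $k$-SPIN GLASSES ($k\ge4$ EVEN) FROM A SINGLE DISSIPATIVE TRAJECTORY: A THRESHOLD AT THE DYNAMICAL TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Rotskoff and Vanden-Eijnden infers the phase space volume below an energy from the time that a damped Hamiltonian trajectory takes to reach it. Their argument that one trajectory can suffice rests on ergodicity and on a simple landscape. We determine when one trajectory suffices, to leading exponential order, for spherical spin glasses with a polynomial mixture whose lowest degree is even and at least four. On every compact range of energies above the dynamical glass transition, a single deterministic trajectory with small fixed friction $\gamma$ gives entropy differences per degree of freedom with error $O(\gamma)$ as the dimension tends to infinity. Its duration is $O(1/\gamma)$, independently of the dimension. No noise is added and no ergodicity is assumed. The threshold is sharp: in every energy interval between the static and dynamical transitions, the error is somewhere at least a positive constant, even for friction that is exponentially small in the dimension with a small enough rate.

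## 1. Introduction

Friction contracts phase space at a known rate. Consider a system with $d$ degrees of freedom and energy $H=\frac12|p|^2+U(q)$, evolving by
$$\dot q=p,\qquad \dot p=-\nabla U(q)-\gamma p .\tag{1.1}$$
Rotskoff and Vanden-Eijnden [1] used this contraction to express the volume $V(E)$ of $\{H<E\}$ as
$$\frac{V(E)}{V(E_{\max})}=\Big\langle e^{-d\gamma(\tau^E-\tau^-)}\Big\rangle .\tag{1.2}$$
Here the initial point is uniform in $\{H<E_{\max}\}$, and $\tau^-\le0$ and $\tau^E$ are the times at which its trajectory has energy $E_{\max}$ and $E$. They argued that in a single well the average becomes unnecessary as $\gamma\to0$. They also computed the phase diagram of a mean-field ferromagnet from one trajectory.

The reduction to one trajectory is an instance of the adiabatic theorem. Anosov and Kasuga [2] proved that theorem assuming that the undamped flow is ergodic on almost every energy shell. This hypothesis fails wherever invariant tori have positive measure. It also gives no indication of how small $\gamma$ must be when $d$ is large. Later work on (1.2) treats discrete time [3] and constructs zero-variance flows by solving a Poisson equation [4]. It leaves open whether the plain dynamics (1.1) can compute the density of states of a large system with a complex landscape.

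We answer this question for a class of spherical spin glasses. The class includes the pure $k$-spin models with $k\ge4$ even, which have exponentially many critical points [5]. One trajectory gives the correct entropy per degree of freedom down to the dynamical transition, in the limit $d\to\infty$ followed by $\gamma\to0$. It does not do so on any energy range that extends below this transition.

The mean-field equations for the Hamiltonian dynamics of these models were derived by path integrals and studied numerically in [6]. For overdamped Langevin dynamics they were proved in [7, 8], and their long-time limit at sufficiently high temperature was obtained in [9]. Stochastic algorithms sample the Gibbs measure when $\beta^2\xi''(y)<(1-y)^{-2}$ on $[0,1)$, in the notation of Section 2 [10, 11]. Their total variation guarantee is stronger than ours, but for pure models their range stops short of the dynamical transition. In our problem there is no heat bath, so the system must keep itself in equilibrium while it loses a macroscopic amount of energy.

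Our starting point is that the logarithmic error $h$ of the estimator is an entropy production. It therefore bounds the distance from equilibrium by $O(\sqrt h)$, as in Yau's relative entropy method [12]. This gives only $\dot h=O(\gamma\sqrt h)$, which allows $h$ to grow. We show that the term of order $\sqrt h$ averages to zero, by classifying collision invariants as in the kinetic theory of phonons [13]. Below the transition we use the Franz–Parisi potential [14], as in work on shattering [15]. It provides a quantity that is conserved along any equilibrated trajectory although its equilibrium value depends on the energy.

## 2. Density of states from one trajectory

Throughout,
$$\xi(y)=\sum_{k=k_0}^{k_1}\xi_ky^k,\qquad \xi_k\ge0,\quad \xi_{k_0}>0,\quad k_0\ge4\text{ even}.$$
Let $\Phi(q)=(\sqrt{\xi_k}\,d^{-(k-1)/2}q^{\otimes k})_k$, and let $G=(G_k)_k$ have independent standard Gaussian entries, with law $\mathbb P$. The potential is
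$$U(q)=\langle G,\Phi(q)\rangle,\qquad \langle\Phi(q),\Phi(q')\rangle=d\,\xi(q\cdot q'/d).$$
Phase space consists of the points $x=(q,p)$ with $|q|^2=d$ and $q\cdot p=0$, with Liouville measure $dx$. With this constraint (1.1) becomes
$$\dot q=p,\qquad \dot p=-\nabla U(q)-\mu q-\gamma p,\qquad \mu=\big(|p|^2-q\cdot\nabla U\big)/d.\tag{2.1}$$
The flow multiplies volumes by $e^{-(d-1)\gamma t}$, and $\dot H=-\gamma|p|^2$.

For an energy per degree of freedom $\mathcal E\in\mathbb R$, define $\beta=\beta(\mathcal E)>0$ and $S(\mathcal E)$ by
$$\mathcal E=\frac1{2\beta}-\beta\xi(1),\qquad S(\mathcal E)=-\tfrac12\log\beta-\tfrac12\beta^2\xi(1).$$
Then $S'=\beta$. We write $T=1/\beta$. With $\psi_\beta(y)=\beta^2\xi(y)+y+\log(1-y)$, the dynamical and static transitions are
$$\beta_{\rm dyn}=\sup\{\beta:\psi_\beta'<0\text{ on }(0,1)\},\qquad \beta_{\rm st}=\sup\{\beta:\psi_\beta\le0\text{ on }(0,1)\}.$$
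At $\beta_{\rm dyn}$ the function $\psi_\beta/\xi$ is negative on $(0,1)$ and tends to $-\infty$ at both ends. Hence $\beta_{\rm dyn}<\beta_{\rm st}$, and the corresponding energies satisfy $\mathcal E_{\rm st}<\mathcal E_{\rm dyn}$.

Fix $\mathcal E_0>\mathcal E_{\rm dyn}$ and set $E_{\max}=d\mathcal E_0$. Draw $G$, and then one point $x(0)$ uniformly in $\{H<E_{\max}\}$. Call their joint law $\mathbb Q$. The logarithmic error per degree of freedom of the one-sample version of (1.2) is
$$\Delta(\mathcal E)=\frac1d\log\frac{V(d\mathcal E)}{V(d\mathcal E_0)}+\frac{d-1}{d}\,\gamma\,(\tau^{d\mathcal E}-\tau^-).$$

**Theorem 1.** *Let $\mathcal E_{\rm dyn}<\mathcal E_1<\mathcal E_0$. There are $K,\gamma_0>0$, depending only on $\xi,\mathcal E_0,\mathcal E_1$, such that the following holds for each fixed $\gamma\in(0,\gamma_0]$. With $\mathbb Q$-probability tending to one as $d\to\infty$, simultaneously for all $\mathcal E\in[\mathcal E_1,\mathcal E_0]$,*
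$$|\Delta(\mathcal E)|\le K\gamma,\qquad \tau^{d\mathcal E}-\tau^-\le \frac K\gamma,\qquad \Big|\frac{|p(\tau^{d\mathcal E})|^2}{d}-\frac1{\beta(\mathcal E)}\Big|\le K\sqrt\gamma .$$

**Theorem 2.** *Let $\mathcal E_{\rm st}<\mathcal E_2<\mathcal E_1<\mathcal E_{\rm dyn}<\mathcal E_0$. There is $\kappa>0$ such that, for any choice of $\gamma=\gamma_d\in[e^{-\kappa d},1]$,*
$$\mathbb Q\Big(\sup_{\mathcal E\in[\mathcal E_2,\mathcal E_1]}\Delta(\mathcal E)\ge\kappa\Big)\to1 .$$

Below, $K$ denotes positive constants that may change from line to line. They do not depend on $d$ or $\gamma\le1$, and they are uniform for $\beta$ in the compact sets considered.

## 3. Dissipation and the distance from equilibrium

The annealed partition function $\bar Z(\beta)=\mathbb E\int e^{-\beta H}dx$ is proportional to $\beta^{-(d-1)/2}e^{d\beta^2\xi(1)/2}$. We normalize $dx$ so that
$$\log\bar Z(\beta(\mathcal E))=d\big(S(\mathcal E)-\beta(\mathcal E)\mathcal E\big)+O(1).$$
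The known formula for the free energy then gives (Appendix A)
$$d^{-1}\log V(d\mathcal E)\to S(\mathcal E)\quad\text{in probability, locally uniformly for }\mathcal E>\mathcal E_{\rm st}.\tag{3.1}$$

We use the standard planted law $\mathbb P_\beta=\mathbb P(dG)\,e^{-\beta H}dx/\bar Z(\beta)$, which is invariant under the undamped flow. Under it, $q$ is uniform, $p$ is Gaussian with variance $T$ on $q^\perp$, and $G=G'-\beta\Phi(q)$ with $G'$ an independent standard Gaussian.

Set $\Lambda=1+|p|^2/d+\sum_k\|G_k\|/\sqrt d$, where $\|\cdot\|$ is the norm of a multilinear form on unit vectors. A net argument and Gaussian concentration give $\mathbb P_\beta(\Lambda>\Lambda_0)\le e^{-d}$ for a suitable constant $\Lambda_0$. They also show that every exponential moment of $\Lambda$ is bounded for large $d$.

We have $\|\nabla^jU(q)\|\le K\Lambda d^{1-j/2}$ for $|q|^2\le d$. The energy balance gives $|p(t)|^2\le K\Lambda d$ for all $t\ge0$, and also on bounded intervals of negative times. By Gronwall's inequality, trajectories over a bounded time interval are therefore Lipschitz in $(G,x)$ on $\{\Lambda\le\Lambda_0\}$, uniformly in $d$.

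Call $F(G,x)$ an *observable* if it is invariant under simultaneous rotations of $G$ and $x$, and is $O(d^{-1/2})$-Lipschitz on each set $\{\Lambda\le\Lambda_0\}$. Fix $q$ by rotation invariance, extend $F$ from that set, and apply Gaussian concentration. This gives
$$\mathbb P_\beta\big(|F-\operatorname{med}F|\ge y\big)\le Ke^{-dy^2/K},\qquad 0\le y\le1 .\tag{3.2}$$

Both theorems rest on the next inequality. For $\eta>0$ let $\mathcal G_\eta=\{V(d\mathcal E_0)\ge e^{d(S(\mathcal E_0)-\eta)}\}$. By (3.1) its probability tends to one. For every $t\ge0$, every $\mathcal E$ in a compact set and every measurable set $\mathcal B$,
$$\mathbb Q\big(\mathcal G_\eta,\ H(x(t))\le d(\mathcal E+\eta),\ (G,x(t))\in\mathcal B\big)\le K e^{d\,[S(\mathcal E)-S(\mathcal E_0)+\gamma t+K\eta]}\;\mathbb P_{\beta(\mathcal E)}(\mathcal B).\tag{3.3}$$
Indeed, given $G$, the density of $x(t)$ is at most $e^{d\gamma t}/V(d\mathcal E_0)$. The indicator of the energy constraint is at most $e^{\beta(d(\mathcal E+\eta)-H)}$. Integrating over $\mathcal B$ gives (3.3).

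Up to $K\eta$, the bracket in (3.3) is the limiting error of the estimator. A trajectory with a small error must therefore avoid events that are very rare in equilibrium.

Taking $t=0$ shows that events which are exponentially unlikely under $\mathbb P_{\beta(\mathcal E_0)}$ have vanishing $\mathbb Q$-probability. In particular, an observable that converges to a constant under $\mathbb P_{\beta(\mathcal E_0)}$ converges to the same constant under $\mathbb Q$.

## 4. The large $d$ limit

Define $d\times d$ matrices $\mathbf R(t,s)$, $t\ge s$, by
$$\big(\partial_t^2+\gamma\partial_t+\mu(t)+\nabla^2U(q(t))\big)\mathbf R(t,s)=0,\qquad \mathbf R(s,s)=0,\quad \partial_t\mathbf R(s,s)=I .$$
The correlation and response are $C_d(t,s)=q(t)\cdot q(s)/d$ and $R_d(t,s)=\operatorname{tr}\mathbf R(t,s)/d$, with $R_d=0$ for $t<s$.

**Lemma 3** (Appendix B). *Fix $\gamma\in[0,1]$ and start (2.1) from $\mathbb P_{\beta_0}$, where $\beta_0=1/T_0>0$. At fixed times, $C_d$, $R_d$, $\mu$, $U/d$ and $|p|^2/d$ are observables. Every sequence of dimensions has a subsequence along which they converge in probability, locally uniformly in time, to deterministic continuous functions $C,R,\mu,\mathcal U,\mathcal T$. Put $M=\xi'(C)$, $\Sigma=\xi''(C)R$ and*
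$$\mathcal Lf(t)=f''(t)+\gamma f'(t)+\mu(t)f(t)-\int_0^t\Sigma(t,u)f(u)\,du .$$
*Then*
$$\mathcal LR(\cdot,s)=0\ \text{ for } t>s,\qquad R(s,s)=0,\quad\partial_tR(s^+,s)=1,\tag{4.1}$$
$$\mathcal LC(\cdot,0)=\beta_0M(\cdot,0),\qquad C(0,0)=1,\quad\partial_tC(0,0)=0,\tag{4.2}$$
$$C(t,s)=\int_0^t\!\!\int_0^sR(t,u)M(u,v)R(s,v)\,dv\,du+T_0R(t,0)R(s,0)+C(t,0)C(s,0).\tag{4.3}$$
*For a polynomial $P$ let $I_P(t)=\int_0^tP'(C(t,s))R(t,s)\,ds+\beta_0P(C(t,0))$. Then*
$$\mathcal U=-I_\xi,\qquad \mathcal T=\mu-I_{y\xi'(y)} .\tag{4.4}$$

Equilibrium is the case $\gamma=0$, $\beta_0=\beta$. By stationarity, $C(t,s)=c(t-s)$, $R(t,s)=r(t-s)$ and $\mu=\mu_\beta=T+\beta\xi'(1)$. The function $c$ is even and positive definite. Its first three derivatives are bounded, because $q$, $p$ and $\dot p$ have stationary second moments of order $d$.

Write $m=\xi'(c)$ and $n=\xi''(c)$. Differentiating (4.3) at $t=0$ gives $r=-\beta c'$ on $[0,\infty)$. Equation (4.2) then becomes the schematic mode-coupling equation [16], without damping:
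$$c''(t)+Tc(t)+\beta\int_0^tm(t-u)c'(u)\,du=0,\qquad c(0)=1,\quad c'(0)=0 .\tag{4.5}$$
By Gronwall's inequality its solution is unique, and $c,r$ are Lipschitz in $\beta$ on bounded time intervals.

**Lemma 4** (Appendices C and D). *For every compact $\mathcal J\subset(0,\beta_{\rm dyn})$ there are $a,K_0>0$ such that*
$$|c(t)|+|r(t)|+|r'(t)|\le K_0e^{-4at}\tag{4.6}$$
*for $t>0$ and $\beta\in\mathcal J$. The Fourier transform of $m$ is everywhere positive.*

Let $\check f(t)=f(-t)$ and $g=r*\check r$. Sending $t,s\to\infty$ in (4.3), we obtain on the whole line
$$c=g*m,\qquad r-\check r=-\beta c' .\tag{4.7}$$

The next lemma bounds the deviation from equilibrium at all lags by the deviation at bounded lags. Given a solution from Lemma 3 and a reference value $\beta$, the symbol $\delta$ denotes the difference from equilibrium at $\beta$. For example, $\delta C(t,s)=C(t,s)-c(t-s)$. Set
$$D(t)=\sup_{0\le s\le t}e^{a(t-s)}\big(|\delta C|+|\delta R|\big)(t,s),$$
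$$D_L(t)=|\delta\mu(t)|+\sup_{(t-L)_+\le s\le t}\big(|\delta C|+|\delta R|\big)(t,s).$$

**Lemma 5** (Appendix D). *Suppose that (4.6) holds at $\beta$ and that*
$$|C(t,s)|+|R(t,s)|\le2K_0e^{-a(t-s)},\qquad 0\le s\le t\le t_1.\tag{4.8}$$
*There are $L$ and $K$, depending only on $\xi,a,K_0$ and a compact subset of $(0,\infty)$ containing $\beta,\beta_0$, such that for $t\le t_1$*
$$D(t)\le K\Big(\sup_{0\le u\le t}e^{-a(t-u)}D_L(u)+\gamma+|\beta-\beta_0|e^{-at}\Big).$$

The last lemma takes the place of ergodicity. It will show that a stationary perturbation of equilibrium can only change the temperature.

**Lemma 6** (Appendix E). *For $\beta$ in a compact subset of $(0,\beta_{\rm dyn})$ and real odd $\varphi\in L^1(\mathbb R)$,*
$$\inf_{\theta\in\mathbb R}\|\varphi-\theta c'\|_1\le K\|\varphi-g*(n\varphi)\|_1 .$$

## 5. Error estimate in the small $\gamma$ limit

We prove Theorem 1. Choose $\mathcal E_1'\in(\mathcal E_{\rm dyn},\mathcal E_1)$, and put $\beta_0=\beta(\mathcal E_0)$ and $\mathcal J=[\beta_0,\beta(\mathcal E_1')]$. Lemmas 4 and 5 fix $a$, $K_0$ and $L$.

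Take any subsequential limit from Lemma 3. By Section 3 it is also the limit under $\mathbb Q$. Its energy $\mathcal E(t)=\mathcal T/2+\mathcal U$ satisfies $\mathcal E(0)=\mathcal E_0$ and $\mathcal E'=-\gamma\mathcal T$. Put $\beta_t=\beta(\mathcal E(t))$ and
$$h(t)=S(\mathcal E(t))-S(\mathcal E_0)+\gamma t,\qquad\text{so that}\qquad h'=\gamma(1-\beta_t\mathcal T).\tag{5.1}$$
Taking $\mathcal B$ to be the whole space in (3.3) shows that $h\ge0$. Let $h^*(t)=\max_{[0,t]}h$.

Let $t^*$ be the first time at which $\mathcal E(t)=\mathcal E_1'$ or $h(t)=h_0$, where $h_0$ is a small constant. By (5.1), $t^*\le K/\gamma$. On $[0,t^*]$ the function $\beta_t$ takes values in $\mathcal J$ and is $K\gamma$-Lipschitz.

### Step 1: the error controls the distance from equilibrium

Fix $t\le t^*$ and $0\le\tau\le\min(L,t)$. Let $F(G,x)$ be one of $C_d(0,-\tau)$, $R_d(0,-\tau)$, $\mu(0)$ and $|p(0)|^2/d$, evaluated on the *undamped* trajectory through $x$. These are observables. Under $\mathbb P_{\beta_t}$ they converge to their equilibrium values $F_{\rm eq}$. By Gronwall's inequality, $F(G,x(t))$ is within $K\gamma$ of the corresponding quantity on the damped trajectory, with probability tending to one.

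Suppose that the limit of the latter quantity differs from $F_{\rm eq}$ by more than $K\gamma+y$, with $y\le1$. Apply (3.3) with $\mathcal E=\mathcal E(t)$ and $\mathcal B=\{|F-F_{\rm eq}|\ge y\}$. The left side tends to one for every $\eta>0$, so (3.2) forces $y^2\le Kh(t)$. For small $h_0$ we conclude that, with reference value $\beta_t$,
$$D_L(t)+|\mathcal T(t)-1/\beta_t|\le K\big(\sqrt{h(t)}+\gamma\big).\tag{5.2}$$

Now take $t_1\le t^*$ and the reference value $\beta=\beta_{t_1}$. Changing the reference from $\beta_u$ to $\beta$ adds at most $K\gamma(t_1-u)$ to $D_L(u)$. Also $|\beta-\beta_0|e^{-au}\le K\gamma(1+t_1-u)$. As long as (4.8) holds up to $t_1$, Lemma 5 therefore gives
$$D(u)+|\delta\mu(u)|\le K\Big(\sqrt{h^*(t_1)}+\gamma+\gamma(t_1-u)\Big),\qquad 0\le u\le t_1 .\tag{5.3}$$
For small $h_0$ and $\gamma_0$ this yields $D(t_1)\le K_0/2$, so (4.8) is strict at $t_1$. By continuity, (4.8) and (5.3) hold for all $t_1\le t^*$.

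### Step 2: averaging over a window

Let $\Theta=\gamma^{-1/2}$ and $2\Theta\le t_1\le t^*$. Put $I=[t_1-\Theta,t_1]$, $\beta=\beta_{t_1}$ and $\varepsilon=\sqrt{h^*(t_1)+\gamma}$, so that $\varepsilon\ge1/\Theta$. Extend $C,R,M,\Sigma$ and $\delta\mu$ by zero when a time argument is negative. Then
$$|\delta\mu(u)|+e^{a(u-v)}\big(|\delta C|+|\delta R|\big)(u,v)\le K\varepsilon\,\big(1+\operatorname{dist}(u,I)\big),\qquad v\le u\le t_1 .\tag{5.4}$$
For $v\ge0$ this follows from (5.3). For $v<0$ the second term on the left is at most $K_0e^{-3au_+}$. This is $O(\varepsilon)$ if $u\ge\Theta/2$, and otherwise $\varepsilon\operatorname{dist}(u,I)\ge1/2$.

We compose two-time kernels as operators, with $r$ and $m$ acting by convolution. At the pair of times $(t,t-\tau)$, with $t\in I$ and $\tau\ge0$,
$$\begin{aligned}\delta R&=r(\delta\Sigma-\delta\mu)r+O(\varepsilon^2e^{-a\tau/2}),\\ \delta C&=\delta R\,m\,r^{\sf T}+r\,\delta M\,r^{\sf T}+r\,m\,\delta R^{\sf T}+O(\varepsilon^2e^{-a\tau/2}).\end{aligned}\tag{5.5}$$

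For $\tau\le t$, the first line is Duhamel's formula (D.1) without its quadratic term and its $O(\gamma)$ term. For $\tau>t\ge\Theta$, both sides are already of the size of the error. The second line follows by subtracting (4.7) from (4.3). The last two terms of (4.3) are $O(e^{-at})$, and they vanish for $\tau>t$. In both lines, (5.4) and (D.2) bound the quadratic terms by $\varepsilon^2e^{-a\tau}$ times a polynomial in $\tau$.

With the same error we may replace $\delta M$ by $n\,\delta C$, and $\delta\Sigma$ by $n\,\delta R+\xi'''(c)\,r\,\delta C$.

For $\tau\ge0$ define the averages
$$A(\tau)=\frac1\Theta\int_I\delta C(t,t-\tau)\,dt,\qquad B(\tau)=\frac1\Theta\int_I\delta R(t,t-\tau)\,dt,\qquad \lambda=\frac1\Theta\int_I\delta\mu .$$
Extend $A$ evenly and $B$ by zero. The spherical constraint gives $A(0)=0$.

Averaging (5.5) over $I$ produces the same averages over shifted windows $I-w$, $w\ge0$. By (5.4), a shift changes an average at lag $\tau'$ by at most
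$$K\varepsilon\,\Theta^{-1}(1+w)^2e^{-a\tau'}\le K\varepsilon^2(1+w)^2e^{-a\tau'}.$$
In each term of (5.5), $w$ is either equal to $\tau$ or bounded by the lag of the leftmost factor. The shifts can thus be removed within the stated error. With $\Pi=nB+\xi'''(c)\,rA$, we obtain
$$\begin{aligned}B&\approx B_1:=r*\Pi*r-\lambda\,r*r,\\ A&\approx A_1:=m*(B_1*\check r+r*\check B_1)+g*(nA).\end{aligned}\tag{5.6}$$
Here and below, $\approx$ means equality up to $O(\varepsilon^2)$. For functions the error is measured in both the $L^1$ and the uniform norm.

### Step 3: the averaged perturbation is a change of temperature

Let $X=r*\Pi+\check r*\check\Pi-\lambda(r+\check r)$. Expanding and using $c=g*m$ gives
$$A_1=c*X+g*(nA),\qquad B_1-\check B_1=(r-\check r)*X+g*(\Pi-\check\Pi).$$
Consider the odd function $\varphi=B_1-\check B_1+\beta A_1'$, which measures the violation of the fluctuation-dissipation relation. By (4.7) the terms containing $X$ cancel:
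$$\varphi=g*(\Pi-\check\Pi)+\beta g'*(nA),\qquad \Pi-\check\Pi=n(B-\check B)-\beta n'A .$$
Since $g$ and $g'$ are integrable, we may replace $A,B$ by $A_1,B_1$ on the right at cost $O(\varepsilon^2)$. Moving the derivative from $g$ to $nA_1$ then gives $\varphi\approx g*(n\varphi)$. By Lemma 6 there is $\theta$ with $\|\varphi-\theta c'\|_1\le K\varepsilon^2$.

On $(0,\infty)$ we have $B_1=\varphi-\beta A_1'$ and $r=-\beta c'$. Moreover $A_1(0)\approx0$. For a polynomial $P$ with $P(0)=0$, it follows that
$$\ell_P:=\int_0^\infty\big(P'(c)B+P''(c)\,rA\big)\approx\int_0^\infty\Big(P'(c)\varphi-\beta\big(P'(c)A_1\big)'\Big)\approx-\theta P(1).\tag{5.7}$$

Since $\int r=\beta$, integrating the first line of (5.6) gives $\ell_y\approx\beta^2(\ell_{\xi'}-\lambda)$. Hence $\lambda\approx\theta(T^2-\xi'(1))$. By (5.4), the function $I_P-\beta P(1)$ is $O(\varepsilon)$ on $I$, and its average over $I$ is $\approx\ell_P$. Equation (4.4) now gives
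$$\frac1\Theta\int_I\big(\mathcal T-T,\ \mathcal U+\beta\xi(1)\big)\,dt\approx\theta\,\big(T^2,\ \xi(1)\big).\tag{5.8}$$

The vector on the right is tangent to the equilibrium curve $\beta\mapsto(1/\beta,-\beta\xi(1))$. By (5.1), $h'/\gamma$ is a smooth function of $(\mathcal T,\mathcal U)$ that vanishes on this curve. Taylor's formula and (5.8) show that its average over $I$ is $O(\varepsilon^2)$. Thus
$$|h(t_1)-h(t_1-\Theta)|\le K\sqrt\gamma\,\big(h^*(t_1)+\gamma\big).\tag{5.9}$$

### Step 4: conclusion

For $t\le\min(2\Theta,t^*)$, (5.1) and (5.2) give $h^*\le K\sqrt\gamma\sqrt{h^*+\gamma}$, and hence $h^*\le K\gamma$. Afterwards, (5.9) shows that $h^*+\gamma$ grows by a factor of at most $(1-K\sqrt\gamma)^{-1}$ over each interval of length $\Theta$. There are at most $K/\sqrt\gamma$ such intervals. Therefore
$$0\le h\le K\gamma\quad\text{on }[0,t^*].$$
For small $\gamma$ this is less than $h_0$, so $\mathcal E(t^*)=\mathcal E_1'$.

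By (5.2), $\mathcal T$ is bounded away from zero, so $\mathcal E(t)$ is strictly decreasing. The hitting times $\tau^{d\mathcal E}$ therefore converge uniformly on $[\mathcal E_1,\mathcal E_0]$ to its inverse $t(\mathcal E)$. Also $\tau^-\to0$, because $H(x(0))/d\to\mathcal E_0$ and $|p|^2/d$ stays bounded below near $t=0$. With (3.1), we get $\Delta(\mathcal E)\to h(t(\mathcal E))$ uniformly.

The other two bounds of Theorem 1 follow from $t^*\le K/\gamma$ and (5.2). The constants do not depend on the subsequence, so the theorem follows. ∎

## 6. Trapping below the dynamical transition

We prove Theorem 2. Fix $q$ on the sphere and let $W=\langle G',\Phi\rangle$ be a centered copy of the potential. The free energy of the band at overlap $y\in[0,1)$ with $q$ is
$$f_\beta(y)=\tfrac12\log(1-y^2)+\lim_{d\to\infty}\frac1d\log\ \operatorname*{avg}_{|\sigma|^2=d,\ \sigma\cdot q=yd}e^{-\beta W(\sigma)} .$$

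**Lemma 7** (Appendix A). *The limit exists in probability, locally uniformly in $y$, and is continuous. It satisfies*
$$f_\beta(y)+\beta^2\xi(y)\le\tfrac12\big(\beta^2\xi(1)+\psi_\beta(y)\big).$$
*Equality holds if $y=0$ and $\beta\le\beta_{\rm st}$. It also holds if $y$ is the largest zero of $\psi_\beta'$ in $(0,1)$.*

### Step 1: a conserved free energy

Choose $\beta_a\in(\beta(\mathcal E_1),\beta(\mathcal E_2))$ such that the largest zero $y_*$ of $\psi_{\beta_a}'$ in $(0,1)$ is simple. A zero exists because $\beta_a>\beta_{\rm dyn}$. It is simple unless $\beta_a^2$ is one of the finitely many critical values of $y/((1-y)\xi'(y))$. Choose $0<y_0<y_1<y_*$ such that $\psi_{\beta_a}$ is strictly increasing on $[y_0,y_*]$.

With $d\sigma$ the uniform probability on the sphere, put
$$F_{\rm cap}=\frac1d\log\int_{\sigma\cdot q\ge y_1d}e^{-\beta_aU(\sigma)}d\sigma,\qquad F_{\rm rim}=\frac1d\log\int_{y_0d\le\sigma\cdot q<y_1d}e^{-\beta_aU(\sigma)}d\sigma .$$
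Both are observables. The Lipschitz bound in $G$ follows from $|\Phi(\sigma)|^2=d\xi(1)$. For the bound in $q$, change variables by a rotation $O$ with $Oq=q'$ and $\|O-I\|=|q-q'|/\sqrt d$.

Under $\mathbb P_\beta$ we have $U(\sigma)=W(\sigma)-\beta d\,\xi(\sigma\cdot q/d)$. The limits $F_{\rm cap}(\beta)$ and $F_{\rm rim}(\beta)$ are therefore the maxima of
$$f_{\beta_a}(y)+\beta_a\beta\,\xi(y)$$
over $[y_1,1)$ and $[y_0,y_1]$ respectively. Overlaps close to $1$ are negligible because of the volume factor. By Lemma 7,
$$F_{\rm cap}(\beta_a)-F_{\rm rim}(\beta_a)\ge\tfrac12\big(\psi_{\beta_a}(y_*)-\psi_{\beta_a}(y_1)\big)>0 .$$
Both limits are continuous in $\beta$, and $F_{\rm cap}(\beta)$ increases with slope at least $\beta_a\xi(y_1)$. We can thus choose $\beta_b\in(\beta_a,\beta(\mathcal E_2))$ and $b\in(0,1)$ such that
$$F_{\rm cap}(\beta)-F_{\rm rim}(\beta)\ge3b\ \text{ on }[\beta_a,\beta_b],\qquad F_{\rm cap}(\beta_b)-F_{\rm cap}(\beta_a)\ge3b .\tag{6.1}$$

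For $\beta\in[\beta_a,\beta_b]$, call $(G,q)$ *$\beta$-typical* if both observables are within $b$ of their limits. By (3.2), this fails with $\mathbb P_\beta$-probability at most $e^{-\kappa_0d}$ for large $d$, with $\kappa_0>0$ independent of $\beta$.

Suppose that $q$ is $\beta$-typical and that $|q'-q|\le(y_1-y_0)\sqrt d$. The cap of $q'$ then lies in the union of the cap and the rim of $q$. By (6.1),
$$F_{\rm cap}(G,q')\le F_{\rm cap}(G,q)+e^{-bd}.\tag{6.2}$$

### Step 2: an accurate trajectory is typical

Let $\kappa>0$ be small. Take equally spaced energies $\mathcal E^{(0)}>\dots>\mathcal E^{(J+1)}$ in $[\mathcal E_2,\mathcal E_1]$, with spacing at most $\kappa$, such that $\beta(\mathcal E^{(0)})=\beta_a$ and $\beta(\mathcal E^{(J)})=\beta_b$.

Take equally spaced times $0=t_0<t_1<\cdots$, with a step independent of $d$ and $\gamma$. On $\{\Lambda\le\Lambda_0\}$ we have $|p(t)|^2\le Kd$ for all $t\ge0$. For a small enough step, $q$ therefore moves by at most $(y_1-y_0)\sqrt d$ per step, and $H/d$ changes by less than the energy spacing.

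Suppose that $\Delta<\kappa$ on $[\mathcal E_2,\mathcal E_1]$. The trajectory then crosses this interval, and it visits each cell $(\mathcal E^{(j+1)},\mathcal E^{(j)}]$ at some grid time. Since $\tau^-\le0$, (3.1) shows that, outside an event of vanishing probability, every grid time $t_i$ in the $j$th cell satisfies
$$S(\mathcal E^{(j)})-S(\mathcal E_0)+\gamma t_i\le K\kappa,\tag{6.3}$$
with $K$ independent of $\kappa$.

At most $K_\kappa/\gamma\le K_\kappa e^{\kappa d}$ pairs $(i,j)$ satisfy (6.3). For each of them apply (3.3) with $\eta=\kappa$ and $\mathcal E=\mathcal E^{(j)}$. The probability that $\mathcal G_\kappa$ holds and that $x(t_i)$ is in the $j$th cell without being $\beta(\mathcal E^{(j)})$-typical is at most $Ke^{(K\kappa-\kappa_0)d}$. For small $\kappa$ the sum over all pairs tends to zero.

Thus, outside an event of vanishing probability, every grid point in these cells is typical. By (6.2), $F_{\rm cap}$ increases along them by at most $K_\kappa e^{(\kappa-b)d}$, which tends to zero if $\kappa<b$. By (6.1), it increases by at least $b$ between the first cell and the last. This contradiction proves Theorem 2. ∎

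## 7. Conclusions

For the spin glasses considered here, the time elapsed along one weakly damped deterministic trajectory measures the entropy throughout the phase above the dynamical transition. The friction needed for a given accuracy does not depend on the dimension. Below the transition a trajectory that stayed in equilibrium would be confined to one metastable state, and the equilibrium free energy of such states changes with the energy.

The accuracy in Theorem 1 concerns $d^{-1}\log V$, in continuous time, with $d\to\infty$ taken first. It is not a bound on the relative error of $V$. Theorem 2 shows that the error is positive somewhere in each interval, but does not identify its value. Mixtures with a quadratic term or an odd lowest degree, such as the pure 3-spin model, are not covered.

## Appendix A. Derivation of Lemma 7 and of (3.1)

We use the Crisanti–Sommers formula [17, 18]. Let $\vartheta$ be a polynomial with nonnegative coefficients and $\vartheta(0)=0$. A linear term is allowed and acts as an external field. If $W$ is a centered Gaussian field on the sphere with covariance $d\,\vartheta(\sigma\cdot\sigma'/d)$, then in probability
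$$\frac1d\log\int e^{W}d\sigma\to\inf_\alpha\frac12\Big[\int_0^1\alpha\vartheta'+\int_0^{\hat z}\frac{dz}{\int_z^1\alpha}+\log(1-\hat z)\Big].$$
The infimum is over distribution functions $\alpha$ on $[0,1]$ with $\alpha(\hat z)=1$ for some $\hat z<1$.

On the band at overlap $y$, take $\vartheta(z)=\beta^2[\xi(y^2+(1-y^2)z)-\xi(y^2)]$. The omitted constant part of the field is of order $\sqrt d$. After a change of variable,
$$f_\beta(y)=\inf_\alpha\frac12\Big[\beta^2\int_{y^2}^1\alpha\xi'+\int_{y^2}^{\hat z}\frac{dz}{\int_z^1\alpha}+\log(1-\hat z)\Big].$$
The gradient bound of Section 3 gives local uniformity and continuity in $y$. The choice $\alpha_y=1_{[y,1]}$ gives the inequality in Lemma 7.

The functional is convex in $\alpha$. Its derivative at $\alpha_y$ in the direction of $\alpha$ is $\frac12\int(\alpha-\alpha_y)\Gamma$, where
$$\Gamma(z)=\beta^2\xi'(z)-\frac{z-y^2}{(1-y)^2}\quad(z\le y),\qquad \Gamma(z)=\psi_\beta'(z)\quad(z\ge y).$$

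If $y=0$, this derivative equals $-\frac12\int\psi_\beta\,d\alpha$, which is nonnegative for $\beta\le\beta_{\rm st}$.

If $y$ is the largest zero of $\psi_\beta'$, then $\Gamma\le0$ to the right of $y$. To the left, $\Gamma$ is convex with $\Gamma(y)=0$ and $\Gamma'(y)=\psi_\beta''(y)\le0$, so $\Gamma\ge0$. The function $\alpha-\alpha_y$ has the same signs. In both cases $\alpha_y$ is a minimizer, which proves Lemma 7.

The case $y=0$ shows that $Z(\beta)=\int e^{-\beta H}dx$ satisfies $d^{-1}\log Z(\beta)\to S(\mathcal E)-\beta\mathcal E$ for $\beta=\beta(\mathcal E)<\beta_{\rm st}$. The limit is differentiable in $\beta$, with derivative $-\mathcal E$. By Chernoff's bound the Gibbs measure concentrates on $|H/d-\mathcal E|<\eta$, for any $\eta>0$. With probability tending to one,
$$V(d\mathcal E)\le e^{\beta d\mathcal E}Z(\beta),\qquad V(d(\mathcal E+\eta))\ge\tfrac12e^{\beta d(\mathcal E-\eta)}Z(\beta).$$
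Monotonicity of $V$ and continuity of $S$ give (3.1).

## Appendix B. Derivation of (4.1)–(4.4)

Write $q_t=q(t)$, fix $q_0$, and decompose $U=W-\beta_0d\,\xi(q\cdot q_0/d)$ with $W=\langle G',\Phi\rangle$. We work on a bounded time interval. By Gronwall's inequality, $\mathbf R$ and the derivatives of the trajectory with respect to $(G',p(0))$ have operator norm at most $e^{K\Lambda}$. All $O(\cdot)$ terms below contain such a factor, whose moments are bounded.

On $\{\Lambda\le\Lambda_0\}$ the matrix $\mu I+\nabla^2U(q_t)$ is $O(1)$-Lipschitz in $(G,x)$ for the Frobenius norm. The same is then true of $\mathbf R$, so $R_d$ is an observable. The other quantities are observables because the trajectory is Lipschitz.

All of them are Lipschitz in time. The Arzelà–Ascoli theorem and (3.2) give deterministic subsequential limits, and expectations of products factorize in the limit. It remains to identify the limiting equations, which we read in time-integrated form.

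We use Gaussian integration by parts, $\mathbb E\langle G',F\rangle=\mathbb E\operatorname{tr}(\partial F/\partial G')$. A variation of $G'$ changes the trajectory by
$$\delta q_t=-\int_0^t\mathbf R(t,u)\big[D\Phi(q_u)^{\sf T}\delta G'+q_u\,\delta\mu(u)\big]\,du .$$
The second term is an integral of rank-one operators of norm $O(1)$, so it contributes $O(1)$ to traces. Up to matrices of bounded rank and norm,
$$D\Phi(q_u)^{\sf T}D\Phi(q_t)=\xi'(C_d(t,u))\,I,\qquad D\Phi(q_u)^{\sf T}D^2\Phi(q_t)[q_s,\cdot]=\xi''(C_d(t,u))\,C_d(u,s)\,I .$$
Taking $F=\Phi(q_t)$ and $F=D\Phi(q_t)q_s$ therefore gives
$$-\frac{W(q_t)}d\to\int_0^tM(t,u)R(t,u)\,du,$$
$$-\frac{q_s\cdot\nabla W(q_t)}d\to\int_0^sM(t,u)R(s,u)\,du+\int_0^t\Sigma(t,u)C(u,s)\,du .$$
These limits give (4.4). They also give, for all $t,s\ge0$,
$$\mathcal LC(\cdot,s)(t)=\int_0^sM(t,v)R(s,v)\,dv+\beta_0M(t,0)C(s,0).\tag{B.1}$$

For the response take $F=\sum_{ij}\partial_i\partial_j\Phi(q_t)\mathbf R_{ij}(t,s)$, so that $\langle G',F\rangle=\operatorname{tr}[\nabla^2W(q_t)\mathbf R(t,s)]$. The map $N\mapsto\sum\partial_i\partial_j\Phi\,N_{ij}$ has norm $O(d^{-1/2})$ for the Frobenius norm, and its derivative in $q$ has norm $O(d^{-1})$. The dependence of $F$ on $G'$ through $q_u$ and $\mu(u)$, $u\le t$, thus consists of operators of rank at most $d$ and norm $O(d^{-1/2})$, and of their time integrals. It contributes $O(\sqrt d)$ to the trace.

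The remaining dependence is $\delta\mathbf R(t,s)=-\int_s^t\mathbf R(t,u)\,\nabla^2\delta W(q_u)\,\mathbf R(u,s)\,du$. It contributes
$$-\int_s^t\sum_{ijkl}\langle\partial_i\partial_j\Phi(q_t),\partial_k\partial_l\Phi(q_u)\rangle\,\mathbf R_{ik}(t,u)\,\mathbf R_{lj}(u,s)\,du .$$
The inner product is $d^{-1}\xi''(C_d(t,u))(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$ plus terms of the forms $d^{-2}\delta\,qq$ and $d^{-3}qqqq$. Only $\delta_{ik}\delta_{jl}$ contributes more than $O(1)$. After division by $d$, its contribution tends to $-\int_s^t\Sigma(t,u)R(u,s)\,du$. The planted part of the Hessian has rank one and is negligible. This proves (4.1).

Finally, integration by parts in $p(0)$ gives $\partial_tC(0,s)=\lim p(0)\cdot q_s/d=T_0R(s,0)$. Equation (B.1) with $s=0$ is (4.2). The function $C(\cdot,s)-C(\cdot,0)C(s,0)$ has initial data $(0,T_0R(s,0))$, and $\mathcal L$ maps it to the integral in (B.1). Since $R$ is the Green's function of $\mathcal L$, we obtain (4.3).

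## Appendix C. Decay of the equilibrium correlation

Here we prove Lemma 4 for a single $\beta<\beta_{\rm dyn}$. As in [19], we work with spectral measures and their Laplace transforms.

Let $\nu$ be the spectral measure of $c$. That of $m$ is $\nu_m=\sum k\xi_k\nu^{*(k-1)}$, and that of $-c''$ is $\omega^2\nu$. Write $\tilde f(z)=\int_0^\infty e^{-zt}f\,dt$, with $z=\eta+i\omega$ and $0<\eta\le1$. If $f$ is real and positive definite, then $\operatorname{Re}\tilde f/\pi$ is the Poisson integral of its spectral measure. For two such functions, Plancherel's theorem reads
$$\int_{\mathbb R}\operatorname{Re}\tilde f_1\operatorname{Re}\tilde f_2\,d\omega=\pi\int_0^\infty e^{-2\eta t}f_1f_2\,dt .\tag{C.1}$$
Put $Y=z+\beta\tilde m$ and $\zeta=Y+T/z$. Both have positive real part, and (4.5) gives
$$\tilde c=\frac1{z+T/Y},\qquad \widetilde{(-c'')}=\frac T\zeta,\qquad \tilde r=\frac1{z\zeta}.$$
All bounds below are uniform in $\eta$.

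**Step 1: $\nu_m$ is not singular.** We have $\int(\operatorname{Re}\zeta-\eta)\,d\omega=\pi\mu_\beta$ and $\int\operatorname{Re}(1/\zeta)\,d\omega=\pi$. The product $\operatorname{Re}\zeta\operatorname{Re}(1/\zeta)$ is at most one. Splitting according to whether $\operatorname{Re}\zeta>2$ gives
$$\int\operatorname{Re}\zeta\,\operatorname{Re}(1/\zeta)\,d\omega\le\pi\mu_\beta+2\pi .\tag{C.2}$$
Each power of $c$ is positive definite, so (C.1) and (C.2) bound $\int e^{-2\eta t}c^{k_0-1}(-c'')\,dt$. After an integration by parts, $\int e^{-2\eta t}c^{k_0-2}(c')^2\,dt\le K$.

Since $k_0$ is even, it follows that $(c^{k_0/2})'\in L^2$. This function is not zero, so $\nu^{*k_0/2}$ has a nonzero absolutely continuous part. The same is then true of $\nu_m$.

**Step 2: the spectrum fills the line.** Let $O$ be the set where the absolutely continuous part of $\nu_m$ has positive density. It is symmetric and has positive measure. The functions $\zeta$ and $1/\zeta$ have finite boundary values almost everywhere, and $\operatorname{Re}(1/\zeta)=\operatorname{Re}\zeta/|\zeta|^2$. Hence the absolutely continuous part of $\nu$ has positive density almost everywhere on $O$.

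A convolution of two or more nonnegative integrable functions is lower semicontinuous. So, up to null sets, $O$ contains an interval and its reflection. Whenever $O$ contains an open set, it also contains the $(k_0-1)$-fold sum of that set. Iterating gives $O=\mathbb R$.

In particular $\nu(J)>0$ for every unit interval $J$, and $\nu^{*(k_0-2)}$ dominates a positive multiple of Lebesgue measure on $[-2,2]$. Convolving with $\nu$ gives
$$\operatorname{Re}\tilde m(\eta+i\omega)\ge\nu(J)/K\qquad\text{when }\operatorname{dist}(\omega,J)\le\tfrac12 .\tag{C.3}$$
Since $\operatorname{Re}(1/\zeta)\le1/\operatorname{Re}\zeta$, the measure $\omega^2\nu$ has density at most $K/\nu(J)$ on $J$. Therefore $\nu$ has a density away from $0$. The integral of the square of this density over $J=\pm[j,j+1]$, $j\ge1$, is at most $K/j^2$. So the density is square integrable on $|\omega|\ge1$.

By the Riemann–Lebesgue lemma, $c(t)\to y:=\nu(\{0\})$. Letting $z\downarrow0$ in $z\tilde c=zY/(zY+T)$ gives $y=\beta\xi'(y)/(\beta\xi'(y)+T)$. Thus $y<1$ and $\psi_\beta'(y)=0$. As $\beta<\beta_{\rm dyn}$, we conclude that $c(t)\to0$.

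**Step 3: $c\in L^2$.** We have
$$|\tilde c|\le\frac1{\operatorname{Re}(T/Y)}=\frac{|Y|^2}{T\operatorname{Re}Y}.\tag{C.4}$$
For $|\omega|\le2$ this gives $\operatorname{Re}\tilde c\operatorname{Re}\tilde m\le K(1+|\tilde m|^2)$. For $|\omega|>2$, splitting $\nu$ at $\pm1$ gives $\operatorname{Re}\tilde c\le1+\operatorname{Re}(T/\zeta)$. By (C.1) and (C.2),
$$\int_0^\infty e^{-2\eta t}c^{k_0}\,dt\le K\int\operatorname{Re}\tilde c\operatorname{Re}\tilde m\,d\omega\le K+K\int_0^\infty e^{-2\eta t}m^2\,dt .$$
Since $m^2\le Kc^{2k_0-2}$ and $c\to0$, the tail of the last integral can be absorbed on the left. Hence $c\in L^{k_0}$ and $m\in L^{k_0/(k_0-1)}$.

By the Hausdorff–Young inequality, $\tilde m$ is bounded in $L^{k_0}(d\omega)$. By (C.3) and (C.4), $\tilde c$ is bounded in $L^{k_0/2}([-2,2])$, and so in $L^2([-2,2])$. Together with Step 2 this gives $c\in L^2$. It follows that $m$ and $nr$ are integrable. By (C.3) the Fourier transform of $m$ is positive.

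**Step 4: exponential decay.** The function
$$1/\tilde r=z^2+T+\beta z\tilde m=z^2+\mu_\beta-\widetilde{nr}$$
is continuous on $\operatorname{Re}z\ge0$. It equals $T$ at $0$, and it has no other zero because $\operatorname{Re}\zeta>0$. On $(0,\infty)$ put
$$g_0=te^{-t},\qquad j=2e^{-t}-(1+\mu_\beta)g_0+g_0*(nr).$$
Then $r-j*r=g_0$, and $1-\tilde j=1/((z+1)^2\tilde r)$ has no zero on $\operatorname{Re}z\ge0$. The Paley–Wiener theorem [20] states that for such $j\in L^1$ the map $f\mapsto f-j*f$ is invertible on $L^1(0,\infty)$. In particular $r\in L^1$.

Let $w=e^{a\min(t,N)}$ with $0\le a\le\frac12$, and set $\rho(a)=\|wr\|_1$. Since $w$ is increasing and submultiplicative,
$$\|w\,(j*r)-j*(wr)\|_1\le\|(w-1)j\|_1\,\rho(a),\qquad \|(w-1)j\|_1\le K_La+K\epsilon_L\,\rho(a).$$
Here $L$ is arbitrary and $\epsilon_L=\sup_{t\ge L}|n(t)|$ tends to zero as $L\to\infty$. Invertibility gives
$$\rho\le K_1\big(1+(K_La+K\epsilon_L\rho)\rho\big),\qquad\rho(0)\le K_1 .$$
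Choose $L$ large and then $a_0$ small, so that this inequality excludes $\rho=2K_1$ for $a\le a_0$. By continuity $\rho(a_0)<2K_1$, for every $N$.

Thus $e^{a_0t}r\in L^1$, and $c(t)=T\int_t^\infty r$ decays exponentially. Interpolation with the bound on $c'''$ gives exponential decay of $c'$ and $c''$.

## Appendix D. Derivation of Lemma 5 and uniformity in $\beta$

Write $f^\sharp(t)=\sup_{0\le u\le t}e^{-a(t-u)}f(u)$, and put
$$y(t)=D_L^\sharp(t)+e^{-aL}D^\sharp(t)+\gamma+|\beta-\beta_0|e^{-at}.$$
Then $y(u)\le e^{a(t-u)}y(t)$ for $u\le t$. The constants below do not depend on $L$.

The polynomials $\xi'(C)$ and $\xi''(C)R$ vanish to third order at the origin. By (4.6) and (4.8), for $v\le u$,
$$\big(|\delta M|+|\delta\Sigma|\big)(u,v)\le Ke^{-2a(u-v)}\big(|\delta C|+|\delta R|\big)(u,v)\le K\,y(u)\,e^{-2a(u-v)} .$$
The second inequality follows by considering $u-v\le L$ and $u-v>L$ separately.

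The function $r$ is the Green's function of the equilibrium operator. Integrating the friction term by parts, we obtain from (4.1)
$$\begin{aligned}\delta R(t,s)={}&\int_s^tr(t-u)\Big[\int_s^u\delta\Sigma(u,v)R(v,s)\,dv-\delta\mu(u)R(u,s)\Big]du\\&-\gamma\int_s^tr'(t-u)R(u,s)\,du .\end{aligned}\tag{D.1}$$
The bracket is bounded by $Ky(u)e^{-a(u-s)}$. Hence $|\delta R(t,s)|\le Ky(t)e^{-a(t-s)}$.

By (4.2), the same formula holds for $\delta C(t,0)$, with $C(\cdot,0)$ in place of $R(\cdot,s)$. It has the additional terms $\gamma r(t)$ and
$$\int_0^tr(t-u)\big[\beta_0\,\delta M(u,0)+(\beta_0-\beta)m(u)\big]\,du.$$
Hence $|\delta C(t,0)|\le Ky(t)e^{-at}$.

Now subtract from (4.3) its equilibrium version. By the preceding bounds, the last two terms contribute at most $Ky(t)e^{-at}$. The double integral contributes $\delta R\,MR^{\sf T}+r\,\delta M\,R^{\sf T}+r\,m\,\delta R^{\sf T}$. In the second of these terms we use $y(\max(u,v))\le e^{a(t-u)}y(t)$. In the third we use $y(s)\le e^{a(t-u)+a|u-v|}y(t)$. Each term is then bounded by $Ky(t)$ times
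$$\int_{-\infty}^t\int_{-\infty}^se^{-a(t-u)-2a|u-v|-a(s-v)}\,dv\,du\le Ke^{-a(t-s)} .\tag{D.2}$$
Thus $D\le Ky$, and so $D^\sharp\le Ky$. Choosing $L$ with $Ke^{-aL}\le\frac12$ proves Lemma 5.

To finish Lemma 4, fix $\beta<\beta_{\rm dyn}$ and take $a,K_0$ from Appendix C. Apply Lemma 5 to the equilibrium solution at a nearby value $\beta_0$. Here $\gamma=0$ and $D_L\le K|\beta-\beta_0|$, so $D\le K|\beta-\beta_0|$ as long as (4.8) holds. If $\beta_0$ is close enough to $\beta$, then (4.8) stays strict and holds for all times.

Therefore $c$ and $r$ decay exponentially with locally uniform constants, and so does $r'$ by interpolation. A finite cover of $\mathcal J$ and a smaller $a$ give (4.6).

## Appendix E. Derivation of Lemma 6

The operator $\varphi\mapsto g*(n\varphi)$ is compact on odd functions in $L^1$, by the Kolmogorov–Riesz criterion, since $g\in L^1$ and $n$ tends to zero at infinity. By (4.7) it fixes $c'$. We show that it fixes only multiples of $c'$.

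We now identify spectral measures with their densities, which are continuous. Let $\nu_n=\sum k(k-1)\xi_k\nu^{*(k-2)}$ be the spectral density of $n$. By (4.7), $\nu=|\tilde r(i\omega)|^2\nu_m>0$.

An odd fixed point $\varphi$ is bounded and integrable, and hence lies in $L^2$. Write its spectral density as $i\nu\chi$, with $\chi$ real, odd and continuous. The fixed point equation becomes
$$\nu_m\chi=\nu_n*(\nu\chi).$$
Multiply by $\nu\chi\in L^2$ and integrate. This shows that $\int\nu\nu_m\chi^2$ is finite. Expanding the square below and using that $\chi$ is odd, we find
$$\sum_k\xi_k\int\Big(\sum_{i=1}^k\chi(\omega_i)\Big)^2\prod_{i=1}^k\nu(\omega_i)\,d\omega_1\cdots d\omega_{k-1}=\int\nu\nu_m\chi^2-\int\nu\chi\,\big(\nu_n*(\nu\chi)\big)=0,$$
where $\omega_k=-\omega_1-\dots-\omega_{k-1}$. Thus $\sum_{i=1}^{k_0}\chi(\omega_i)=0$ whenever $\sum\omega_i=0$. Setting all but three frequencies to zero shows that $\chi$ is additive. It is therefore linear, and $\varphi$ is a multiple of $c'$.

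Suppose that Lemma 6 fails. Then there are $\beta_j\to\beta$ and odd $\varphi_j$ with
$$\|\varphi_j\|_1=\operatorname{dist}(\varphi_j,\mathbb Rc_{\beta_j}')=1,\qquad \|\varphi_j-g_{\beta_j}*(n_{\beta_j}\varphi_j)\|_1\to0.$$
By Lemma 4 and dominated convergence, $c'$ and the operator depend continuously on $\beta$ in norm. By compactness, a subsequence of $\varphi_j$ converges to a fixed point at distance one from $\mathbb Rc'_\beta$. This contradicts what we have just shown. ∎
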